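# Projection to Geodesic Subspaces of Positive Definite Matrices: A Converse to Mostow's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal geodesic analysis projects positive definite matrices to submanifolds $\exp(V)$, where $V$ is a linear space of self-adjoint matrices. Mostow showed that this projection is unique in the affine-invariant metric when $V$ is a Lie triple system. We prove the converse for real and complex matrices of every size. For any other $V$, some matrix has at least two nearest points in $\exp(V)$, and even a stationary point of the distance cannot be chosen continuously on the whole cone. Uniqueness does hold for every $V$ within distance 2 of the identity. Among simply connected symmetric spaces of non-positive curvature, all geodesic subspaces have unique projections exactly when the space is flat or of rank one. The proofs combine expansions at small and at large scales.

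**Keywords.** dimension reduction, principal geodesic analysis (PGA), Chebyshev sets, Lie triple systems, data scaling

## 1. Introduction

Dimension reduction replaces each observation by its nearest point in a fitted subspace. On the space $P(n)$ of positive definite matrices, principal geodesic analysis (PGA) [4] moves the mean of the data to the identity and fits a *geodesic subspace* $S(V)=\exp(V)$. Its scores and reconstructions are defined through the nearest point of $S(V)$. In this paper we determine the subspaces $V$ for which this point is always unique.

Lazar [7] studies the effect of scale and curvature on PGA, and takes uniqueness to follow from non-positive curvature. That argument applies to convex sets. By Mostow's theorem [8] (see also [10]), $S(V)$ is convex exactly when $V$ is a *Lie triple system*, that is,
$$[X,[X,Y]]\in V\quad\text{for all }X,Y\in V. \tag{1}$$
Lines satisfy (1), but generic subspaces of intermediate dimension do not. Sommer, Lauze and Nielsen [9] point out that conditions for the projection to be well posed are difficult to obtain because they depend on global geometry.

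We show that (1) is necessary as well as sufficient. In Euclidean space, a set with unique nearest points is convex by the Bunt–Motzkin theorem. This fails in negative curvature, as a horocycle shows, and it fails even for geodesic subspaces: in complex hyperbolic space all of them have unique nearest points, whether or not they are convex. The proof must therefore use more about $P(n)$ than the sign of its curvature.

Section 2 gives the necessary geometry. In section 3 we state the results and reduce uniqueness to an inequality for the second fundamental form of $S(V)$. Section 4 expands both sides of this inequality in a scaling parameter. In section 5, the expansion far from the identity splits $V$ into pieces. In section 6, the expansion near the identity verifies (1) on all but certain exceptional pieces, which are treated in section 7. Section 8 compares $P(n)$ with other symmetric spaces and gives consequences for PGA.

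## 2. Background on $P(n)$

Throughout, $P(n)$ is the cone of real symmetric or of complex Hermitian positive definite matrices, with distance
$$\mathrm d(p,q)=\|\log(p^{-1/2}qp^{-1/2})\|_F .$$

Most of our argument works on any simply connected symmetric space $M=G/K$ of non-positive curvature, and we use standard facts about these spaces from [6]. Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with $\mathfrak p$ the tangent space at the base point $o$. Extend its inner product to $\mathfrak g$ so that $\operatorname{ad}X$ is symmetric for $X\in\mathfrak p$ and skew for $X\in\mathfrak k$. Then $\operatorname{Exp}X=\exp(X)\cdot o$. We write dist for the Riemannian distance.

For $P(n)$ the action is $g\cdot p=gpg^*$, the space $\mathfrak p$ consists of the self-adjoint matrices, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}XY^*$. Thus $\operatorname{Exp}X=e^{2X}$ and $\operatorname{dist}=\mathrm d/2$.

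For $X\in\mathfrak p$ define
$$A_X=\big((\operatorname{ad}X)^2|_{\mathfrak p}\big)^{1/2},\qquad F_X=\frac{\sinh A_X}{A_X},\qquad Q_X(Z)=\langle A_XZ,Z\rangle .$$
For a diagonal matrix $X$ we have $Q_X(Z)=\sum_{j,k}|X_{jj}-X_{kk}|\,|Z_{jk}|^2$.

Let $\mathfrak z(X)=\ker A_X$, with orthogonal projection $\Pi_X$. The positive eigenvalues $a$ of $A_X$ are the *weights* of $X$. Their eigenspaces are $\mathfrak p_a$, and $Y_a$ is the component of $Y$ in $\mathfrak p_a$. For $u\in\mathfrak p_a$ put $\hat u=-[X,u]/a\in\mathfrak k$. Then $[\hat u,X]=au$ and $[\hat u,u]\in\mathfrak z(X)$.

A maximal abelian subspace $\mathfrak m\subset\mathfrak p$ gives the root decomposition $\mathfrak p=\mathfrak m\oplus\bigoplus_{\pm\beta}\mathfrak p_\beta$. Let $H_\beta\in\mathfrak m$ be dual to the root $\beta$. A *root direction* is a nonzero multiple of a $K$-conjugate of some $H_\beta$. For $P(n)$, these are the matrices with eigenvalues $c,-c,0,\dots,0$, where $c\ne0$.

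By the inverse function theorem, each $X'$ near $X$ has a unique smooth decomposition
$$X'=\operatorname{Ad}(k(X'))\,\lambda(X'),\qquad k(X')=\exp z. \tag{2}$$
Here $\lambda(X')\in\mathfrak z(X)$ is near $X$, and $z\in\mathfrak k$ is small and orthogonal to the centralizer of $X$.

We identify the tangent space at $g\cdot o$ with $\mathfrak p$ by means of $g$. If $g(s)^{-1}g'(s)=\kappa(s)+Z(s)\in\mathfrak k\oplus\mathfrak p$, then the curve $g(s)\cdot o$ has
$$\text{velocity } Z\qquad\text{and}\qquad\text{acceleration } Z'+[\kappa,Z]. \tag{3}$$
At $\operatorname{Exp}X$ we use $g=\exp X$. For $X\in V$, the tangent and normal spaces of $S(V)=\operatorname{Exp}V$ at this point are then $F_XV$ and $F_X^{-1}V^\perp$.

## 3. Principal geodesic analysis and the projection operator

Given data $p_1,\dots,p_N$ with intrinsic mean $\mathrm I$, the residual form of PGA used in [7] chooses $V_1\subset V_2\subset\cdots$. Each $V_k$ minimizes $\sum_i\mathrm d(p_i,S(V))^2$ among the $k$-dimensional $V\supset V_{k-1}$. We call a critical point of $\mathrm d(q,\cdot)^2$ on $S(V)$ a *stationary point for $q$*.

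**Theorem 1.** *For a real linear subspace $V$ of the real symmetric or complex Hermitian $n\times n$ matrices, the following are equivalent.*

*(a) $V$ is a Lie triple system.*

*(b) Every $q\in P(n)$ has a unique nearest point in $S(V)$.*

*(c) Some continuous map $\pi:P(n)\to S(V)$ assigns to every $q$ a stationary point for $q$.*

*(d) For every $q\in P(n)$, every stationary point for $q$ is a local minimum.*

**Theorem 2.** *Let $M$ be a simply connected symmetric space of non-positive curvature.*

*(i) If $V\subset\mathfrak p$ contains no root direction, then (a)–(d), with $M$ in place of $P(n)$, are equivalent.*

*(ii) Condition (b) holds for every $V$ if and only if $M$ is flat or has rank one.*

**Proposition 3.** *If $q\in P(n)$ and $\mathrm d(q,\mathrm I)\le2$, then every $S(V)$ contains exactly one stationary point for $q$. It is a nondegenerate global minimum.*

We begin with the implications that hold in any $M$. Mostow's theorem gives (a)⇒(b), since $S(V)$ is then closed and convex. A unique nearest point depends continuously on $q$ by local compactness, so (b)⇒(c).

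Assume (c), and let $E$ be the exponential map of the normal bundle of $S(V)$. The map $\psi(q)=(\pi(q),\operatorname{Log}_{\pi(q)}q)$ is a continuous right inverse of $E$. Its image is open by invariance of domain, and closed because it is the fixed set of $\psi\circ E$. The normal bundle is connected, so $\psi$ is onto and $E$ is injective. Each $q$ thus has only one stationary point, which must be the global minimum. This gives (d).

Let $\mathrm{II}$ be the second fundamental form of $S(V)$. If $\xi$ is normal at $p$ and $q=\operatorname{Exp}_p\xi$, the Hessian at $p$ of $\frac12\operatorname{dist}(q,\cdot)^2$ on $S(V)$ is
$$\langle A_\xi\coth(A_\xi)Z,Z\rangle-\langle\xi,\mathrm{II}(Z,Z)\rangle. \tag{4}$$
Replace $\xi$ by $\pm r\xi$, divide by $r$ and let $r\to\infty$. Then (d) implies
$$|\langle\xi,\mathrm{II}(Z,Z)\rangle|\le Q_\xi(Z) \tag{5}$$
for all tangent $Z$ and normal $\xi$ at every point of $S(V)$. It remains to derive (1) from (5).

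## 4. Expansions in a scaling parameter

### 4.1. Nearly commuting pairs

The right side of (5) vanishes when $\xi$ and $Z$ commute. The following form of second order eigenvalue perturbation describes it near such a pair.

**Lemma 4.** *Let $\eta,Z_0\in\mathfrak p$ commute. As $\epsilon\to0$, suppose*
$$\xi=\eta+\epsilon u_\epsilon+\epsilon^2v+o(\epsilon^2),\qquad Z=Z_0+\epsilon w+o(\epsilon),$$
*where $u_\epsilon\perp\mathfrak z(\eta)$ and $u_\epsilon\to u$. Write $u=[\kappa,\eta]$, with $\kappa\in\mathfrak k$ orthogonal to the centralizer of $\eta$. Then*
$$\epsilon^{-2}Q_\xi(Z)\to Q_\eta(w-[\kappa,Z_0])+Q_{\eta_2}(Z_0),\qquad \eta_2=\Pi_\eta\big(v-\tfrac12[\kappa,u]\big).$$

*Proof.* Write $u_\epsilon=[\kappa_\epsilon,\eta]$ with $\kappa_\epsilon\to\kappa$. Conjugation by $\exp(-\epsilon\kappa_\epsilon)$ takes $\xi$ to $\eta+\epsilon^2(v-\frac12[\kappa,u])+o(\epsilon^2)$. By (2), a further conjugation of size $O(\epsilon^2)$ takes this to $\eta+\epsilon^2\eta_\epsilon$, where $\eta_\epsilon\in\mathfrak z(\eta)$ and $\eta_\epsilon\to\eta_2$. The two conjugations take $Z$ to $Z_0+\epsilon(w-[\kappa,Z_0])+o(\epsilon)$.

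The operator $A_{\eta+\epsilon^2\eta_\epsilon}$ preserves $\mathfrak z(\eta)$ and its complement. It equals $\epsilon^2A_{\eta_\epsilon}$ on the first and tends to $A_\eta$ on the second. Adding the two contributions gives the limit. ∎

### 4.2. Curves at small and large scales

The left side of (5) is found by pairing $\xi$ with the acceleration of any curve in $S(V)$ that has velocity $Z$.

**Lemma 5.** *Let $X,Y\in\mathfrak p$, and evaluate velocities and accelerations at $s=0$.*

*(i) The curve $\operatorname{Exp}(\epsilon Y+sX)$ has velocity $X+O(\epsilon^2)$ and acceleration $-\frac23\epsilon[X,[X,Y]]+O(\epsilon^3)$.*

*(ii) Let $a$ be the largest weight of $X$ with $u=Y_a\ne0$, and put $\sigma=a/\sinh(ta)$. As $t\to\infty$, the curve $\operatorname{Exp}(t(X+s\sigma Y))$ has velocity $Z_t\to u$. Its acceleration $B_t$ stays bounded, and $\Pi_XB_t\to[\hat u,u]$.*

*Proof.* (i) With $W=\epsilon Y+sX$ and $g=\exp W$, we have
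$$g^{-1}g'=\sum_{j\ge0}\frac{(-\operatorname{ad}W)^jX}{(j+1)!}.$$
Up to $O(\epsilon^3)$, the two terms of the acceleration in (3) are $-\frac16\epsilon[X,[X,Y]]$ and $-\frac12\epsilon[X,[X,Y]]$.

(ii) Use (2) to write $X+sY=\operatorname{Ad}(\exp z(s))(X+y(s))$. At $s=0$,
$$y'=\Pi_XY,\qquad z'=\sum_{0<b\le a}\hat Y_b/b,\qquad [z'',X]+y''=-2[z',y']-[z',[z',X]].$$
Thus $z''$ involves only eigenvalues of $\operatorname{ad}X$ in $[-2a,2a]$. The curve $\operatorname{Exp}(t(X+sY))$ has the lift $g(s)=\exp(z(s))\exp(ty(s))\exp(tX)$. At $s=0$,
$$g^{-1}g'=e^{-t\operatorname{ad}X}z'+ty',\qquad (g^{-1}g')'=e^{-t\operatorname{ad}X}(z''-t[y',z'])+ty''.$$
The first expression, multiplied by $\sigma$, tends to $\hat u+u$. The second, multiplied by $\sigma^2$, is bounded, and its component in $\mathfrak z(X)$ is $\sigma^2ty''\to0$. Now apply (3). ∎

## 5. Large scales

### 5.1. Regular directions

Call $X\in V$ *regular* if $\operatorname{ad}X$ has the largest number of distinct eigenvalues among elements of $V$. The other elements form a proper algebraic subset of $V$. For regular $X$ set
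$$\mathfrak a=V\cap\mathfrak z(X),\qquad \mathfrak e=\{H\in\mathfrak p:\operatorname{ad}H\text{ is scalar on each eigenspace of }\operatorname{ad}X\}.$$
For a weight $a$, let $\beta_a(H)$ be the scalar on the $a$-eigenspace. By the Cartan involution, the scalars on the eigenspaces for $-a$ and $0$ are $-\beta_a(H)$ and $0$. Hence $\mathfrak e$ commutes with $\mathfrak z(X)$, and
$$[\hat u,H]=\beta_a(H)u\qquad(u\in\mathfrak p_a,\ H\in\mathfrak e).$$
Let $H_a\in\mathfrak e$ be dual to $\beta_a$.

For $X'\in V$ near $X$, the operator $\operatorname{ad}\lambda(X')$ commutes with $\operatorname{ad}X$, is close to it, and has no more distinct eigenvalues. It therefore has the same eigenspaces. So $\lambda(X')\in\mathfrak e$, and differentiation gives
$$\mathfrak a\subset\Pi_XV\subset\mathfrak e.$$
Moreover, $\operatorname{Ad}(k(X'))$ carries $\mathfrak z(X)$, $\mathfrak e$ and the $H_a$ to the corresponding objects for $X'$. These thus vary continuously on the regular set.

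For $H\in\mathfrak e$, the derivative at $X$ of $X'\mapsto\operatorname{Ad}(k(X'))H$ is the symmetric operator
$$L_HY=\sum_a\frac{\beta_a(H)}a\,Y_a. \tag{6}$$
We call the linear forms $\rho=(\beta_a/a)|_{\mathfrak a}$ the *classes* of $X$. Let $\mathfrak p_\rho$ be the sum of the $\mathfrak p_a$ giving the class $\rho$, and put $V_\rho=V\cap\mathfrak p_\rho$.

### 5.2. Splitting the subspace

The next decomposition is analogous to the root decomposition of a polar representation [2]. Here it is forced by (5), without a group acting on $V$.

**Proposition 6.** *Assume (5), and let $X$ be regular. Then $\lambda(X')\in\mathfrak a$ for all $X'\in V$ near $X$, and*
$$V=\mathfrak a\oplus\bigoplus_\rho V_\rho. \tag{7}$$

*Proof.* The main claim is that $\Pi_XV\subset V$.

*Step 1: reduction.* Call a weight $a$ *inner* if $H_a\in V$. This is a closed condition on $X$, so it is locally constant outside a nowhere dense set. By continuity of $\Pi_X$, it suffices to prove the claim where all these conditions are locally constant.

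For inner $a$, formula (6) then gives $L_{H_a}V\subset V$. Write $Y^\circ=Y-\Pi_XY$, and let $V^\circ$ be the image of $V$ under this map. The symmetric operators $L_{H_a}$, with $a$ inner, map $V^\circ$ into $V\cap V^\circ$. Let $\mathfrak p'$ be the sum of the weight spaces killed by all of them. Splitting $V^\circ$ into the sum of their ranges and their common kernel gives
$$V^\circ=R\oplus U,\qquad R\subset V\cap(\mathfrak p')^\perp,\qquad U=V^\circ\cap\mathfrak p'.$$
No inner weight occurs in $\mathfrak p'$, because $\beta_a(H_a)>0$.

*Step 2: a normal vector.* Suppose $\Pi_XV\ne\mathfrak a$. Choose $\eta\in\mathfrak e\cap\mathfrak a^\perp$ that is not orthogonal to $V$ and has $\beta_b(\eta)\ne0$ for every weight $b$ that is not inner. These requirements exclude only finitely many proper subspaces. In particular $\mathfrak p'\perp\mathfrak z(\eta)$.

The formula $\ell(Y^\circ)=\langle\eta,Y\rangle$ defines a nonzero linear form on $V^\circ$ that vanishes on $R$. Let $a$ be the least weight for which $\ell$ is nonzero on
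$$U_{\le a}=U\cap\bigoplus_{b\le a}\mathfrak p_b.$$
For $W\in U_{\le a}$, the value $\ell(W)$ depends only on $W_a$. Representing this form by an inner product on the space of these components, we find $Y\in V$ with $Y^\circ\in U_{\le a}$ such that $u=Y_a\ne0$ and
$$\ell(W)=-\langle u,W\rangle\qquad(W\in U_{\le a}).$$
On $U$, the form $\ell+\langle u,\cdot\rangle$ therefore equals $-\langle u',\cdot\rangle$ for some $u'\in\mathfrak p'$ with only weights greater than $a$. It follows that $\nu=\eta+u+u'$ is orthogonal to $V$.

*Step 3: violation of (5).* Put $\sigma=a/\sinh(ta)$, $\epsilon=t\sigma$ and $c=\beta_a(\eta)\ne0$, and let $t\to\infty$. At $\operatorname{Exp}(tX)$ we have the normal vector
$$\xi=F_{tX}^{-1}\nu=\eta+\epsilon u_\epsilon,\qquad u_\epsilon\in\mathfrak p',\quad u_\epsilon\to u.$$
With $Z_t$ from Lemma 5(ii), take the tangent vector $Z=X+\epsilon(a/c)Z_t$.

In Lemma 4 we have $\kappa=\hat u/c$, so $w=(a/c)u=[\kappa,X]$. Also $\eta_2=-\frac1{2c}\Pi_\eta[\hat u,u]$ commutes with $X$. Hence
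$$Q_\xi(Z)=o(\epsilon^2).$$

On the other side, $\mathrm{II}(X,X)=0$ because the radial curve is a geodesic. The tangent field $tF_{tX}Y$ along this curve has covariant derivative $\cosh(tA_X)Y$, so
$$\langle\xi,\mathrm{II}(X,Z_t)\rangle=\sigma\big(\langle\eta,Y\rangle+ta\coth(ta)|u|^2\big)=\epsilon\big(a|u|^2+o(1)\big).$$
Lemma 5(ii) gives
$$\langle\xi,\mathrm{II}(Z_t,Z_t)\rangle\to\langle\eta,[\hat u,u]\rangle=-c|u|^2.$$
Together these yield
$$\langle\xi,\mathrm{II}(Z,Z)\rangle=\epsilon^2\big(a^2|u|^2/c+o(1)\big),$$
contradicting (5). This proves the claim for every regular $X$.

*Step 4: the splitting.* The maps $\Pi_{X'}|_V$ now form a continuous family of projections of $V$, so their rank is locally constant. Differentiating (2) along $V$ gives
$$d_{X'}\lambda=\operatorname{Ad}(k(X'))^{-1}\Pi_{X'}|_V.$$
Thus $\lambda|_V$ has constant rank $\dim\mathfrak a$ near $X$. It is the identity on $\mathfrak a$ near $X$, so by the rank theorem its local image lies in $\mathfrak a$.

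Consequently $\operatorname{Ad}(k(X'))\mathfrak a=\Pi_{X'}V\subset V$. By (6), $V$ is invariant under the commuting symmetric operators $L_H$, $H\in\mathfrak a$. Their joint eigenspaces are $\mathfrak z(X)$ and the $\mathfrak p_\rho$, which gives (7). ∎

## 6. Small scales

Fix a regular $X$ and a maximal abelian $\mathfrak m\ni X$, so that $\mathfrak a\subset\mathfrak e\subset\mathfrak m$. A root $\beta$ with $\beta(X)=0$ vanishes on $\mathfrak a$. Any other root belongs to the class $\rho=\beta|_{\mathfrak a}/\beta(X)$. Call a class *exceptional* if it contains a root $\beta$ with $H_\beta\in\mathfrak a$.

**Proposition 7.** *Assume (5). If $\rho$ is not exceptional, then $[X,[X,V_\rho]]\subset V_\rho$.*

*Proof.* Choose $\eta\in\mathfrak m\cap\mathfrak a^\perp$ with $\beta(\eta)\ne0$ whenever $H_\beta\notin\mathfrak a$. The centralizer of $\ker\rho$ in $\mathfrak p$ is $\mathfrak z(X)\oplus\mathfrak p_\rho$. No root occurring in this space vanishes on $\eta$, so
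$$\mathfrak p_\rho\perp\mathfrak z(\eta),\qquad \Pi_\eta(\mathfrak z(X)\oplus\mathfrak p_\rho)=\mathfrak m. \tag{8}$$

Let $Y\in V_\rho$ and $u\in\mathfrak p_\rho\cap V_\rho^\perp$. By (7), both $\eta$ and $u$ are orthogonal to $V$. At $\operatorname{Exp}(\epsilon Y)$ take the normal vector
$$\xi=F_{\epsilon Y}^{-1}(\eta+\epsilon u)=\eta+\epsilon u-\tfrac16\epsilon^2[Y,[Y,\eta]]+O(\epsilon^3)$$
and the curve of Lemma 5(i).

In Lemma 4, the elements $Y,\eta,u,\kappa$ all commute with $\ker\rho$. By (8), $\eta_2\in\mathfrak m$, so $Q_{\eta_2}(X)=0$. Since $\eta\perp[X,[X,Y]]$, dividing (5) by $\epsilon^2$ gives in the limit
$$\tfrac23|\langle u,[X,[X,Y]]\rangle|\le Q_\eta([\kappa,X]).$$
The left side is homogeneous of degree one in $u$, and the right side of degree two. The left side therefore vanishes. As $[X,[X,Y]]\in\mathfrak p_\rho$, the result follows. ∎

If $V$ contains no root direction, no class is exceptional. Propositions 6 and 7 then give (1) for regular $X$, and so for all $X$. This proves Theorem 2(i).

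## 7. Exceptional classes in $P(n)$

Now let $M=P(n)$, assume (5), and let $\rho$ be exceptional. To finish Theorem 1 we must show that $[X,[X,V_\rho]]\subset V$.

### 7.1. Reduction to matrices of rank two

Choose an orthonormal basis $e_1,\dots,e_n$ in which $\mathfrak m$ is diagonal and the given root has dual vector $h=e_1e_1^*-e_2e_2^*\in\mathfrak a$. Then $\ker\rho=\mathfrak a\cap h^\perp$. Let $D$ be spanned by those $e_j$ for which $H_{jj}=H_{11}$ for all $H\in\ker\rho$. It contains $e_1$ and $e_2$.

The roots of class $\rho$ are those vanishing on $\ker\rho$ but not on $h$. Hence $\mathfrak p_\rho$ consists of the matrices supported on $D$ of the form
$$Y=\begin{pmatrix}0&y&u^*\\ \bar y&0&w^*\\ u&w&0\end{pmatrix},$$
and other classes have no entries in the $D\times D$ block. Put $V'=\mathbb Rh\oplus V_\rho$. Elements of $\mathfrak a$ restrict on $D$ to $\mathbb Rh+\mathbb R\mathrm I_D$, so (7) shows that
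$$\text{the }D\times D\text{ block of every element of }V\text{ lies in }V'+\mathbb R\mathrm I_D. \tag{9}$$

On $\mathfrak p_\rho$, the operator $(\operatorname{ad}X)^2$ is a positive multiple of $(\operatorname{ad}h)^2$, which multiplies $y$ by 4 and fixes $u$ and $w$. It suffices to show that $(\operatorname{ad}h)^2$ preserves $V_\rho$.

Let $Y\in V_\rho$ and let $s$ be small. The reflection in $D$ commutes with $X$ and $Y$, so by uniqueness in (2) it commutes with $k(X+sY)$. By Proposition 6, $(X+sY)|_D$ is conjugate to an element of $\mathbb Rh+\mathbb R\mathrm I_D$. Removing the trace and rescaling, we find that $h+sY$ has rank two for all small $s$. The Schur complement of its leading $2\times2$ block must vanish, which gives
$$uu^*=ww^*,\qquad y\,uw^*+\bar y\,wu^*=0. \tag{10}$$

### 7.2. Real matrices

In the real case, (10) says that $w=\pm u$ and that $y=0$ or $u=0$. Every nonzero $Y\in V_\rho$ is thus an eigenvector of $(\operatorname{ad}h)^2$. This proves Theorem 1 for real matrices.

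### 7.3. Complex matrices

Here (10) gives $w=\zeta u$ with $|\zeta|=1$. If two elements of $V_\rho$ have vectors $u$ that are independent over $\mathbb C$, then considering their sum shows that they have the same $\zeta$. So $\zeta$ can be taken constant unless all the vectors $u$ lie in one complex line.

In that event, regard $u$ and $w$ as complex numbers. The map $u\mapsto w$ is a real linear isometry. Either $\zeta$ is again constant, or $u$ takes every complex value and $w=\zeta_0\bar u$ with $\zeta_0$ constant. In the latter case write $y=c_1u+c_2\bar u+y_0$, where $y_0$ ranges over the entries $y$ of elements with $u=0$. By (10),
$$\operatorname{Re}\big(\bar\zeta_0(c_1u^3+c_2\bar uu^2+y_0u^2)\big)=0\quad\text{for all }u\in\mathbb C.$$
Thus $y$ vanishes on $V_\rho$, and $V_\rho$ is preserved.

It remains to treat constant $\zeta$, with $u$ not identically zero. Changing the phase of $e_2$ makes $w=u$. By (10), $y$ is imaginary whenever $u\neq0$, and hence on all of $V_\rho$. Set
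$$e=(e_1+e_2)/\sqrt2,\qquad \iota(x)=xe^*+ex^*\quad(x\in D\cap e^\perp).$$
Then $V'=\iota(U)$ for a real subspace $U\subset D\cap e^\perp$. With the real inner product on vectors, direct multiplication gives
$$[\iota(x),[\iota(x),\iota(z)]]=\iota\big(|x|^2z-\langle z,x\rangle x+3\langle z,ix\rangle ix\big). \tag{11}$$
So $V'$ is a Lie triple system if $iU=U$ or $iU\perp U$. The next lemma therefore completes the proof of Theorem 1.

**Lemma 8.** *Under (5), either $iU=U$ or $iU\perp U$.*

*Proof.* Otherwise there is a unit vector $z\in U$ such that $iz$ is neither in $U$ nor orthogonal to it. Write the projection of $iz$ on $U$ as $\gamma x$, with $|x|=1$ and $0<\gamma<1$. Then $x\perp z$, and $z=-\gamma ix+z_1$ with $z_1\perp\mathbb Cx$.

*The curve.* The submanifold $\operatorname{Exp}\iota(D\cap e^\perp)$ is a totally geodesic complex hyperbolic space. In its ball model [5], $\operatorname{Exp}\iota(x')$ is the point $\tanh(|x'|)\,x'/|x'|$, and $S(V')$ is the part of $U$ inside the ball.

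Put $r=\tanh t$ and consider the curve $s\mapsto rx+sz$ in $S(V')$. It is a chord of the totally geodesic Poincaré disc cut out by the complex line $rx+\mathbb Cz$. This disc has Euclidean radius $(1-r^2+r^2\gamma^2)^{1/2}$, and the chord lies at distance $r\gamma$ from its center. The geodesic curvature of the chord is therefore $\tau$ times that of a horocycle, where
$$\tau=\frac{r\gamma}{(1-r^2+r^2\gamma^2)^{1/2}}\to1\qquad(t\to\infty).$$
In the norm $|x'|$, the disc has curvature $-4$ by (11). Parametrized by arc length in this norm, the curve has, at $\operatorname{Exp}(t\iota(x))$,
$$\text{velocity }Z=\iota(f)\qquad\text{and}\qquad\text{acceleration }\pm2\tau\,\iota(if).$$
Applying $F_{t\iota(x)}$ to $\iota(z)$ shows that $f$ is the unit vector along $-\gamma ix+z_1/\cosh t$.

*The normal vector.* Let $\iota(T)$ be the tangent space of $S(V')$ at this point. We have $x\in T$ and $if\to x$. However, $if\notin T$: otherwise $iz_1\in T$, hence $iz_1\in U$ and $iz\in U$. So $T$ has a unit normal in $D\cap e^\perp$ of the form
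$$\delta\,if+\sqrt{1-\delta^2}\,g,\qquad 0<\delta\to0,$$
where $e,f,g$ are orthonormal over $\mathbb C$.

On $\mathbb Ce+\mathbb Cf$, the matrices $\iota(f)$ and $\iota(if)$ are anticommuting involutions. Choose an orthonormal basis of this plane in which
$$\iota(f)=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \iota(if)=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\text{and put}\quad b=\begin{pmatrix}4\\1\end{pmatrix}.$$
Since $ee^*-ff^*$ anticommutes with both, $e$ is a unit multiple of $(1,\pm i)/\sqrt2$. Multiplying both basis vectors by a phase, we may assume $b^*e=\sqrt{17/2}$. Define
$$\xi=gg^*+\epsilon(bg^*+gb^*)+\tfrac{21}2\epsilon^2\iota(if).$$
Then $\xi e=\epsilon\sqrt{17/2}\,g+\frac{21}2\epsilon^2\,if$. Choose $\epsilon>0$ so that this is proportional to the unit normal above. Then $\epsilon\to0$ and $\xi\perp\iota(T)$.

The operator $F_{t\iota(x)}$ preserves the traceless self-adjoint matrices supported on $D$. By (9), the traceless part of $\xi$ on $D$ is therefore normal to all of $S(V)$. Removing this trace changes neither side of (5).

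*The comparison.* The left side of (5) is $2\tau\langle\xi,\iota(if)\rangle=42\tau\epsilon^2$.

For the right side, apply Lemma 4 to $3\times3$ matrices in the chosen basis together with $g$. Here $\eta=gg^*$ and $\kappa=bg^*-gb^*$, so $Q_\eta([\kappa,Z])=2|b|^2=34$. The leading block of $\eta_2$ is
$$\tfrac{21}2\iota(if)-bb^*=\begin{pmatrix}-11/2&-4\\-4&-23/2\end{pmatrix}.$$
Its eigenvalues differ by 10, and its eigenvectors are $(2,-1)/\sqrt5$ and $(1,2)/\sqrt5$. The entry of $Z$ between them is $3/5$, so $Q_{\eta_2}(Z)=2\cdot10\cdot(3/5)^2=7.2$. In the limit, (5) gives $42\le41.2$, a contradiction. ∎

## 8. Comparison and consequences

### 8.1. Other symmetric spaces

*Proof of Theorem 2(ii).* The flat case is clear. In rank one, scale the metric so that unit vectors have weights 1 and 2, or only weight 1 for real hyperbolic space.

Let $q=\operatorname{Exp}(te)$ with $|e|=1$, and put $r=\tanh t$ and $L=\mathbb Re\oplus\ker(A_e-2)$. Use the coordinate $x=\tanh(|X|)X/|X|$, and let $x_L$ be its projection on $L$. The law of cosines is
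$$\cosh^2\operatorname{dist}(q,\operatorname{Exp}X)=\frac{|e-rx_L|^2}{(1-r^2)(1-|x|^2)}.$$
This is the usual formula in the real and complex balls. In the other cases any two tangent vectors lie in a totally geodesic complex hyperbolic plane [6, Ch. IX, §3], so it holds there too. Metric balls are thus the ellipsoids $|e-rx_L|^2+C|x|^2\le C$, while $S(V)$ is a linear section of the unit ball. Strict convexity gives (b).

Now let $M$ be non-flat and of rank at least two. Choose a root $\alpha$, a nonzero $Y\in\mathfrak p_\alpha$, and $X\in\mathfrak m$ with $\alpha(X)\ne0$ that is not a root direction. The plane $V=\operatorname{span}(X,Y)$ fails (1), because
$$[Y,[Y,X]]=\alpha(X)|Y|^2H_\alpha\notin V.$$
For regular $X'$ near $X$, the space $V\cap\mathfrak z(X')=\mathbb RX'$ contains no root direction. If (b) held, Propositions 6 and 7 would give $[X',[X',V]]\subset V$ for an open set of $X'$. This polynomial condition would then hold on all of $V$, a contradiction. ∎

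### 8.2. Data near the mean

*Proof of Proposition 3.* Let $\operatorname{Exp}X$ be stationary for $q$, and let $\xi$ be the logarithm of $q$ at this point. Since $\xi$ is orthogonal to the radial geodesic, non-positive curvature gives $|X|^2+|\xi|^2\le\operatorname{dist}(q,\mathrm I)^2\le1$.

For self-adjoint $W$ we have $\|\operatorname{ad}W\|\le\sqrt2|W|$. Put $x=\sqrt2|X|\le\sqrt2$, and apply (3) to $g(s)=\exp(X+sY)$ with $Y\in V$. At $s=0$ we have $Z=F_XY$, so $|Y|\le|Z|$, and $\kappa=-\tanh(\frac12\operatorname{ad}X)Z$. Hence
$$|[\kappa,Z]|\le\sqrt2\,\frac x2|Z|^2,\qquad |Z'|\le\sqrt2\,|Y|^2\sum_{j\ge1}\frac{(2j-1)x^{2j-1}}{(2j+1)!}\le\sqrt2\,\frac x4|Z|^2.$$
It follows that
$$|\langle\xi,\mathrm{II}(Z,Z)\rangle|\le\tfrac32|X||\xi||Z|^2\le\tfrac34|Z|^2.$$
By (4), every stationary point is a nondegenerate local minimum. The squared distance is proper on $V$, so the basins of these minima under its negative gradient flow are disjoint open sets covering $V$. By connectedness there is only one. ∎

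### 8.3. Subspaces fitted by PGA

We scale the data as in [7].

**Corollary 9.** *Let $2\le k<\dim P(n)$ and $N>k$. For Lebesgue almost every $(q_1,\dots,q_N)$ in $\{\sum q_i=0\}\subset\mathfrak p^N$, and all sufficiently small $\epsilon>0$, every $k$-th PGA subspace of the data $e^{\epsilon q_i}$ fails (a)–(d).*

*Proof.* Let $X=e_1e_1^*$ and $Y=e_1e_2^*+e_2e_1^*$. Then $[Y,[Y,X]]=2(e_1e_1^*-e_2e_2^*)$, so no subspace between $\operatorname{span}(X,Y)$ and $\{W:W_{22}=0\}$ satisfies (1). Lie triple systems therefore form a proper algebraic subset of the Grassmannian of $k$-planes, which is closed and null.

For almost all data, the first $k$ eigenvalues of the tangent covariance are simple. For centered standard Gaussian data, the span of their eigenvectors is uniformly distributed. So for almost all data this span is not a Lie triple system.

The data and their nearest points lie within $O(\epsilon)$ of $\mathrm I$, where the logarithm distorts distances by a factor $1+o(1)$. The PGA objective divided by $\epsilon^2$ thus converges uniformly in $V$ to the linear PCA objective. By induction on the dimension, the PGA subspaces converge to the linear ones. Now apply Theorem 1. ∎

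By Proposition 3, such concentrated data have unique projections themselves. The failure appears when the fitted subspace is applied to observations farther from the mean.

### 8.4. Sets closed under powers

The linearity of $V$ need not be assumed.

**Corollary 10.** *Let $C\subset P(n)$ be nonempty, with $p^t\in C$ for all $p\in C$ and $t\in\mathbb R$. Every matrix in $P(n)$ has a unique nearest point in $C$ if and only if $\log C$ is a Lie triple system.*

*Proof.* Suppose nearest points exist and are unique, so that $C$ is closed. Having unique nearest points on a neighborhood does not depend on the Riemannian metric [1]. Hence the cone $\log C$ has positive Euclidean reach at $0$. Its tangent cone at $0$, which is $\log C$ itself, is then convex [3, Theorem 4.8(12)]. A convex cone equal to its negative is a subspace, and Theorem 1 applies. The converse is Mostow's theorem. ∎

## 9. Conclusion and outlook

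On real and complex positive definite matrices, the projection used by PGA is single-valued everywhere exactly when the fitted subspace is totally geodesic. Otherwise the matrices with several nearest points form a null set, since the distance function is differentiable almost everywhere. Even so, no rule that returns stationary points can be continuous on the whole cone.

Two settings are unaffected. The small-scale expansions of [7] fall under Proposition 3. The recursive method introduced there finds its directions using only projections to geodesics, which are always unique.

We have not determined the largest radius that can replace 2 in Proposition 3. We also leave open the classification in other spaces of higher rank, including the quaternionic cone. Propositions 6 and 7 reduce that problem to the exceptional classes.
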